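# Multiple eigenvalues of an elastic structure: Arnold's transversality for generic shapes and stable multiplicity of optimal designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the eigenvalues of a homogeneous elastic body in $\mathbb R^d$, $d\ge2$, coalesce when a smooth piece of its boundary is deformed. The material may be arbitrarily anisotropic if this piece is traction-free, and is assumed isotropic if it is clamped. We prove Arnold's transversality hypothesis, for all positive eigenvalues simultaneously, outside a set of shapes of infinite codimension. In generic families, every pattern of multiplicities therefore has the same codimension as for symmetric matrices. Optimal designs can nevertheless have stable multiple eigenvalues. For a two-phase problem of phase-field type in dimensions two and three, and for every $m$, we construct an open set of small design domains on which the unique optimal design has a first eigenvalue of multiplicity $m$.

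## 1. Introduction

A structure is protected against resonance by moving its eigenfrequencies away from those of the loads acting on it. Methods of shape and topology optimization do this by differentiating eigenvalues with respect to the design, which is in general possible only for simple eigenvalues.

Garcke, Hüttl and Knopf [7] analyze a multi-phase-field formulation of this task. Their differentiability theorem and their optimality system assume that the relevant eigenvalues are simple. Only the first eigenvalue is also treated without this assumption, by means of a semi-derivative. Simplicity is assumed again in the sharp-interface analysis [8]. It is motivated in [7, Section 4.3] by the expectation that imperfections of the shape split multiple eigenvalues. This raises two questions. How rare is each kind of degeneracy among elastic bodies? And does a small imperfection remove a degeneracy from an *optimal* design?

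For the Laplacian, generic simplicity is due to Micheletti [16] and Uhlenbeck [25]; see also [20, 24]. It is known for the Stokes system by Ortega and Zuazua [19] and Chitour, Kateb and Long [4], and for the curl operator by Greilhuber and Kepplinger [11].

Arnold [2] proposed a much stronger principle: eigenvalues should unfold under perturbation exactly as those of symmetric matrices do. Colin de Verdière [6] showed that this can fail at particular geometries. The result closest to ours is that of Greilhuber and Kepplinger [10], who prove it for each eigenvalue of the Laplace–Beltrami operator outside a set of metrics of infinite codimension. We adopt their way of formulating the answer. For elasticity, shape derivatives are available [3], and the first eigenvalue of a clamped disk can be double [12]. We know of no transversality theorem for this system.

We consider the eigenvalue problem
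$$
-\nabla\cdot[\mathbb C\mathcal E(u)]=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad [\mathbb C\mathcal E(u)]n=0\ \text{ on }\partial\Omega\setminus\overline{\Gamma_D},\tag{1.1}
$$
with a constant elasticity tensor $\mathbb C$. The body is deformed near a smooth boundary piece $\Gamma$, which may be arbitrarily small. Either $\Gamma$ is traction-free and $\mathbb C$ is arbitrary, or $\Gamma$ is clamped and $\mathbb C$ is isotropic.

Theorem 4.1 establishes Arnold's hypothesis in this setting, outside a set of infinite codimension and for any finite number of positive eigenvalues at once. In a generic family of shapes, positive eigenvalues of multiplicities $m_1,\dots,m_s$ thus occur together only in codimension
$$
\sum_{k=1}^s\Big(\frac{m_k(m_k+1)}2-1\Big).\tag{1.2}
$$
For a generic single shape, the positive eigenvalues are algebraically independent, so there are no internal resonances. For clamped anisotropic bodies the theorem can fail (Remark 4.6).

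The second question has a negative answer. Multiple eigenvalues at optimal designs are familiar in engineering [18, 22]. Theorem 6.1 shows that, in the model of [7], they can have any multiplicity and survive all small perturbations of the domain and of the parameters. It concerns $d\in\{2,3\}$, the cost $1/\lambda_1$, and two affinely interpolated phases of which one is stiffer. The design domains are small compared with the interface thickness, so the optimal designs are smooth mixtures. We make no claim about the sharp-interface limit.

The main difficulty is that (1.1) is a system. A failure of transversality gives just one scalar relation between vector-valued eigenfunctions, and the Green matrix may cancel in it. Following Henry [13], we differentiate the relation along rapidly oscillating deformations. Repeating this produces an algebra of relations, reminiscent of exact relations for composites [9], which contains a relation of rank one. A duality argument then leads to a scalar kernel. Its singularity first separates the different eigenvalues and then excludes the relation.

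Section 2 fixes the setting, and Section 3 analyzes relations between solutions of the state equation. Transversality is proved in Section 4. It is used in Section 5 to build bodies with a multiple first eigenvalue, and in Section 6 to treat the optimization problem.

## 2. Formulation of the problem

### 2.1. The body and its deformations

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain. Let $\Gamma_D\subset\partial\Omega$ be relatively open, possibly empty. The tensor $\mathbb C$ is constant, has the usual symmetries, and is positive definite on symmetric matrices. A constant density is absorbed into $\mathbb C$.

We fix a nonempty relatively open $C^\infty$ piece $\Gamma\subset\partial\Omega$ and assume one of the following:

- **(F)** $\Gamma\cap\overline{\Gamma_D}=\emptyset$.
- **(C)** $\Gamma\subset\Gamma_D$, and $\mathbb C$ is isotropic with Lamé constants $\lambda_L,\mu_L$.

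Let $W\supset\overline\Gamma$ be any bounded open set and let $r\ge5$ be an integer. Let $\mathcal X$ be the closure of $C_c^\infty(W;\mathbb R^d)$ in the $C^r$ norm. A *shape* is an element of the open set $\mathcal U\subset\mathrm{id}+\mathcal X$ of diffeomorphisms of $\mathbb R^d$. The shape $\Phi$ represents the body $\Omega_\Phi=\Phi(\Omega)$, clamped on $\Phi(\Gamma_D)$.

### 2.2. The state equation

We write $\mathcal E(u)$ for the symmetrized gradient, $\sigma(u)=\mathbb C\mathcal E(u)$ for the stress, and $a\odot b$ for the symmetrized tensor product. Set
$$
q_\mu(u,v)=\sigma(u):\mathcal E(v)-\mu\,u\cdot v,\qquad a_\mu(u,v)=\int_{\Omega_\Phi}q_\mu(u,v).
$$
An eigenfunction to the eigenvalue $\mu$ is a nonzero $u\in H^1_D$ with $a_\mu(u,\cdot)=0$ on $H^1_D$. Pulled back to $\Omega$, the forms depend analytically on $\Phi$, already in the $C^1$ norm.

Select finitely many positive eigenvalues of a shape. For nearby $\Phi$, the corresponding spectral subspaces have analytic orthonormal frames, which we list together as $u_1,\dots,u_m$. In these frames the operator is an analytic block-diagonal symmetric matrix $H(\Phi)$; see [15, Chapter VII] and [3].

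Suppose that every block is scalar at $\Phi$, and put $\mu_j=H_{jj}$. If the support of $\theta\in\mathcal X$ meets $\partial\Omega$ only in $\Gamma$, Hadamard's formula reads
$$
DH(\Phi)[\theta]_{ij}=\pm\int_{\Phi(\Gamma)}V\,q_{\mu_j}(u_i,u_j)\,dS\qquad(\mu_i=\mu_j).\tag{2.1}
$$
Here $V=X\cdot n$ and $X=\theta\circ\Phi^{-1}$. The sign is $+$ in case (F) and $-$ in case (C).

*Arnold's transversality hypothesis* says that $H$ is a submersion into the block-diagonal symmetric matrices. It holds if the functions $q_{\mu_j}(u_i,u_j)$ with $i\le j$ and $\mu_i=\mu_j$ are linearly independent on $\Phi(\Gamma)$.

### 2.3. Sets of infinite codimension

A *slice* is a nonempty analytic submanifold $M\subset\mathcal U$ of finite codimension. A set has *infinite codimension* if, for every $N$, it is covered by countably many slices of codimension at least $N$. We use three elementary properties.

- **(S1)** Suppose finitely many functions depend smoothly on $\Phi\in M$ and are linearly dependent for every $\Phi$. On the open dense set where their rank is locally constant, a nontrivial relation can locally be chosen smoothly. The same holds with "analytically".
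- **(S2)** An analytic map $M\to\mathbb R^k$ is constant on some smaller slice. This is the rank theorem at a point of maximal rank.
- **(S3)** If $\mathcal X'\subset\mathcal X$ is a dense linear subspace, then $M\cap(\mathrm{id}+\mathcal X')$ is dense in $M$. Indeed, $T_\Phi M$ has a complement contained in $\mathcal X'$, and nearby points can be moved into $M$ along it.

By (S3), an identity that depends continuously on $\Phi\in M$ only has to be proved for $C^\infty$ shapes.

### 2.4. The structural optimization problem

We take the problem of [7] with two phases, no prescribed regions, and the phase-field $(\varphi,1-\varphi)$. Let
$$
\mathbb C(\varphi)=\varphi\,\mathbb C_1+(1-\varphi)\mathbb C_2,\qquad \rho(\varphi)=\varphi\rho_1+(1-\varphi)\rho_2 .
$$
We assume that $\rho_1,\rho_2>0$ and that $\mathbb C_2$ and $\mathbb C_1-\mathbb C_2$ are positive definite. This includes a material together with a sufficiently soft ersatz material for the void.

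Let $\lambda_1^\varphi$ be the first eigenvalue of (1.1) with tensor $\mathbb C(\varphi)$ and right-hand side $\lambda\rho(\varphi)u$. For $\varepsilon,\gamma>0$ and $\bar\varphi\in(0,1)$, the problem is
$$
\min\Big\{\frac1{\lambda_1^\varphi}+\gamma\int_\Omega\Big(\varepsilon|\nabla\varphi|^2+\frac{\varphi(1-\varphi)}\varepsilon\Big)\ \Big|\ \varphi\in H^1(\Omega;[0,1]),\ \frac1{|\Omega|}\int_\Omega\varphi=\bar\varphi\Big\}.\tag{$\mathcal P$}
$$

## 3. Analysis of the state equation

Shrinking $\Gamma$ only strengthens the results we aim at. After also composing with a fixed smooth shape, we may assume that $\Gamma$ is a disc in $\{x_d=0\}$. We may further assume that $\overline\Gamma$ lies in a ball $B\Subset W$ in which $\Omega$ is a half-ball and the type of boundary condition does not change.

Functions on $\Phi(\Gamma)$ are regarded as functions on $\Gamma$. We put $p=(p_1,\dots,p_{d-1})$ with $p_a=\partial_a\Phi$. The outer normal $n$ is an analytic function of $p$. A covector $\xi\in\mathbb R^{d-1}$ is identified with the tangent vector satisfying $\xi\cdot p_a=\xi_a$.

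### 3.1. Tools from elliptic theory

Let $O\subset\Gamma$ be open and let $M$ be a slice. A *family of solutions on $O$* consists of functions $w=w_\Phi$, $\Phi\in M$, with two properties:

- The map $\Phi\mapsto w\circ\Phi\in H^1(\Omega)$ is smooth.
- In the image of a fixed neighborhood of $O$, the function $w$ solves $\nabla\cdot\sigma(w)+\mu w=0$ with the homogeneous boundary condition. The number $\mu>0$ is independent of $\Phi$.

We use the following standard facts.

**Regularity** ([1], [17, Chapter 6]). Such a family depends smoothly on $\Phi$ in $C^{r-1}$ near $O$. Solutions are $C^\infty$, or analytic, up to $O$ if $\Phi$ is. They are always analytic in the interior. If $w$ and $\sigma(w)n$ both vanish on $O$, then $w$ vanishes near $O$, because its extension by zero is a solution.

**The half-space problem.** For $\xi\ne0$ and small $\mu/|\xi|^2$, consider the decaying solution in $\{x\cdot n<0\}$ with boundary value $ae^{i\xi\cdot x}$. Its traction is $Z_\mu(n,\xi)ae^{i\xi\cdot x}$. The matrix $Z_0$ is analytic in $(n,\xi)$ and homogeneous of degree one in $\xi$. It is Hermitian and positive definite, because it represents the energy. Hence
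$$
Y(n,\xi)=\operatorname{Re}\big(Z_0(n,\xi)^{-1}\big)
$$
is real symmetric, positive definite and even in $\xi$.

For an isotropic material and $\mu=0$, put $\zeta=i\xi+|\xi|n$ and $\varkappa=(\lambda_L+\mu_L)/(\lambda_L+3\mu_L)\in(0,1)$. The solution is then $e^{\zeta\cdot x}\big(a-\varkappa|\xi|^{-1}(x\cdot n)(\zeta\cdot a)\zeta\big)$. Its normal derivative on the boundary is given by the matrix
$$
\mathsf N(\xi)=|\xi|I-\varkappa|\xi|^{-1}\zeta\otimes\zeta.\tag{3.1}
$$

**The boundary parametrix** ([21], [14, Section 20.1]). Let $\Phi$ be smooth. On compact parts of $\Gamma$ there is a Poisson operator $\mathsf P$ that extends boundary data and for which $(\nabla\cdot\sigma+\mu)\mathsf P$ has a smooth kernel. The operators $\partial_n\mathsf P$ and $\Lambda_\mu=\sigma(\mathsf P\,\cdot)n$ are classical pseudodifferential operators of order one. The construction of their symbols gives the following:

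- The principal symbols are those of the static half-space problem.
- $\Lambda_\mu-\Lambda_0$ has order $-1$ and principal symbol $\mu\,\partial_\mu Z_\mu|_{\mu=0}$.
- Each homogeneous term at $x$ depends on finitely many derivatives of $\Phi$ at $x$, and polynomially on those of order at least two.
- For affine $\Phi$, the full symbol of $\Lambda_\mu$ is $Z_\mu$.

We write $\Lambda_\mu^{-1}$ for a parametrix of $\Lambda_\mu$.

**Kernels** ([23, Chapter 7, Section 2]). Off the diagonal, the kernel of a classical operator of order one on $\Gamma$ has an asymptotic expansion
$$
k(z,z+y)\sim\sum_{\nu\ge0}k_\nu(z,y)+L(z,y)\log|y|.\tag{3.2}
$$
Here $k_\nu$ is smooth for $y\ne0$ and positively homogeneous of degree $\nu-d$, and $L$ is smooth. Up to normalization, $k_0$ is the Fourier transform of the principal symbol. The number $L(z,0)$ is a nonzero constant times the *residue*, that is, the integral over the unit sphere of the symbol term of degree $1-d$.

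### 3.2. The boundary state and its linearization

We define the *boundary state* $s(w)$ and one component $\ell(w)$ of it by
$$
\begin{aligned}
&\text{(F)}\qquad s(w)=p^T\mathcal E(w)p, &&\ell(w)=s(w)_{11}=p_1\cdot\partial_1(w\circ\Phi),\\
&\text{(C)}\qquad s(w)=\partial_nw, &&\ell(w)=n\cdot\partial_nw.
\end{aligned}
$$
By the boundary condition, $\mathcal E(w)$ on $O$ is an injective linear function of $s(w)$. In case (C) it equals $s\odot n$. In case (F) the stress is the unique symmetric matrix $\sigma_s$ with $\sigma_sn=0$ and $p^T(\mathbb C^{-1}\sigma_s)p=s$.

Next we define operators $K(p,\xi)$ on the space of boundary states.

In case (F), let $K(p,\xi)s=p^T(\xi\odot Y\sigma_s\xi)p$. For the inner product $\langle s,s'\rangle=\mathbb C^{-1}\sigma_s:\sigma_{s'}$ we have
$$
\langle K(p,\xi)s,s'\rangle=\sigma_{s'}\xi\cdot Y\sigma_s\xi .
$$
Thus $K$ is symmetric and nonnegative, with kernel $\{s:\sigma_s\xi=0\}$. The sum of the $K(p,\xi)$ over a basis of covectors is positive definite. The sum over a basis of the covectors annihilating a tangent vector $\tau\ne0$ has a one-dimensional kernel. This kernel is spanned by the state $s_\tau$ with stress $\tau\otimes\tau$, and
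$$
\langle s(w),s_\tau\rangle=\tau\cdot\mathcal E(w)\tau.\tag{3.3}
$$

In case (C), let
$$
K(p,\xi)=\operatorname{Re}\mathsf N(\xi)=|\xi|\big(I-\varkappa\,n\otimes n+\varkappa|\xi|^{-2}\xi\otimes\xi\big).
$$
This matrix is positive definite. Its lowest eigenvalue is simple, with eigenvector $n$.

In both cases we therefore have two sums $K_0(p)$ and $K_1(p)$ of operators $K(p,\xi)$, taken over fixed coordinate covectors, with the following property:

**(K)** $K_0$ is positive definite. The spectral projection of $K_1$ for its lowest eigenvalue is $\Pi s=\ell(s)s_*$, with some $s_*(p)\ne0$.

Now fix a smooth $\Phi\in M$. We use deformations $\theta(x)=\vartheta(x')\chi_0(x_d)$, where $\vartheta$ is smooth and supported in a fixed compact subset of $O$, and $\chi_0$ is a narrow cut-off with $\chi_0(0)=1$. For $\theta\in T_\Phi M$, a dot denotes the derivative of a pulled-back quantity in the direction $\theta$.

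We call an operator *negligible* if it is bounded from these tangent directions, with the $C^r$ norm, into $C^k_{\rm loc}(O)$ for every $k$.

**Lemma 3.1 (Linearization).** *Let $w$ be a family of solutions on $O$.*

*(a) Modulo negligible operators, $\vartheta\mapsto\dot w|_O$ and $\vartheta\mapsto\dot s(w)$ are classical pseudodifferential operators of orders zero and one. The real part of the principal symbol of the latter is $a\mapsto-(a\cdot n)K(p,\xi)s(w)$.*

*(b) If a classical operator acting on $\vartheta$ is negligible on the tangent directions, then its principal symbol vanishes.*

**Proof.** The shape derivative $w'=\dot w-\nabla w\,X$ solves the same equation as $w$ near $O$. In case (C), $w'=-Vs(w)$ on $O$. In case (F), differentiating the weak formulation gives
$$
a_\mu(w',\eta)=-\int V q_\mu(w,\eta)\,dS,\qquad\text{that is,}\qquad \sigma(w')n=\operatorname{div}_\Gamma(V\sigma(w))+\mu Vw.\tag{3.4}
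$$
Subtract from $w'$ the approximate solution given by the parametrix. Near $O$, the difference is bounded in $H^1$ by $C\|\theta\|_{C^r}$, and its data depend on $\vartheta$ through smoothing operators. By local regularity it is negligible.

In case (F), it follows that $V\mapsto w'|_O$ has principal symbol $iZ_0^{-1}\sigma(w)\xi$. Moreover, $\dot s$ is the sum of $p^T\mathcal E(w')p$ and a real first-order differential operator applied to $\vartheta$. The latter has a purely imaginary principal symbol. In case (C), $\dot s=\partial_nw'$ up to such an operator, and we use (3.1). This proves (a).

For (b), complexify and take $\vartheta=\chi e^{it\xi\cdot x}a$. This becomes a tangent direction after subtracting a combination of finitely many fixed smooth fields, with coefficients $O(t^r)$. Apply the operator and integrate against $\chi e^{-it\xi\cdot x}$. The corrections and the negligible term are $O(t^{-k})$ for every $k$. Letting $t\to\infty$ gives the claim. ∎

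### 3.3. Relations that persist on a slice

**Lemma 3.2 (Reduction to rank one).** *Let $w_1,\dots,w_k$ be families of solutions on $O$, possibly with different $\mu$. Let $P(p)$ be a positive definite symmetric bilinear form, smooth in $p$. Suppose that*
$$
\sum_{i,j}A_{ij}P\big(s(w_i),s(w_j)\big)+\sum_{i,j}A'_{ij}\,w_i\cdot w_j=c\quad\text{on }O\tag{3.5}
$$
*for all $\Phi\in M$, where $A,A',c$ are smooth functions of $\Phi$ alone. Then $\sum A_{ij}\ell(w_i)\ell(w_j)=0$ on $O$ for all $\Phi\in M$.*

**Proof.** Let $\mathcal R$ be the space of smooth fields $Q(p)$ of symmetric forms such that $\sum A_{ij}Q(s(w_i),s(w_j))=0$ on $O$ for all $\Phi\in M$. Put
$$
\mathcal L_KQ=Q(K\cdot,\cdot)+Q(\cdot,K\cdot).
$$

Differentiate (3.5) along $M$. The derivatives of $A,A',c$ give negligible terms. The terms containing $\dot w_i$ have order zero, and $\dot p=\nabla\vartheta$ has an imaginary symbol. Taking the real part of the first-order symbol, Lemma 3.1 yields $\mathcal L_KP\in\mathcal R$ for $K=K(p,\xi)$ and every fixed $\xi$. The same argument shows that $\mathcal L_K\mathcal R\subset\mathcal R$. By linearity, both statements hold for $K_0$ and $K_1$.

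For each $p$, the map $\mathcal L_{K_\nu}$ is diagonalizable, and its eigenvalues are the sums of two eigenvalues of $K_\nu$. In particular, $\mathcal L_{K_0}$ is invertible. By the Cayley–Hamilton theorem, $P$ is pointwise a combination of the forms $\mathcal L_{K_0}^jP$ with $j\ge1$. Hence $P\in\mathcal R$.

The spectral projection of $\mathcal L_{K_1}$ for its lowest eigenvalue is pointwise a polynomial in $\mathcal L_{K_1}$. By (K), it maps $P$ to
$$
P(\Pi\cdot,\Pi\cdot)=P(s_*,s_*)\,\ell\otimes\ell .
$$
Since $P(s_*,s_*)>0$, the claim follows. ∎

**Lemma 3.3 (No persistent linear relation).** *If a family of solutions satisfies $\ell(w)=0$ on $O$ for all $\Phi\in M$, then $w$ vanishes near $O$.*

**Proof.** In case (C), $\ell(w)=\operatorname{div}w$ on $O$. By (3.1), its linearization has principal symbol $-(a\cdot n)(1-\varkappa)\,\zeta\cdot s(w)$. This vanishes for all $\xi$, so $s(w)=0$ and both Cauchy data vanish.

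In case (F) we argue in three steps.

*Step 1: the strain vanishes.* By Lemma 3.1, the linear forms $\alpha(p)$ that annihilate $s(w)$ for all $\Phi\in M$ are stable under $\alpha\mapsto\alpha\circ K(p,\xi)$. For a tangent vector $\tau$, the projection onto $\mathbb Rs_\tau$ is pointwise a polynomial in operators $K(p,\xi)$. Composing $\ell$ with it and using (3.3), we get
$$
\big(\tau\cdot\mathcal E(w)\tau\big)\,\langle s_\tau,s_{p_1}\rangle=0 .
$$
The second factor is positive for $\tau$ near $p_1$. Hence $s(w)=0$, and so $\mathcal E(w)=0$ on $O$.

*Step 2: a relation of order zero.* Differentiating this identity gives $\mathcal E(w')+(X\cdot\nabla)\mathcal E(w)=0$ on $O$. By (3.4), we now have $w'=\Lambda_\mu^{-1}(\mu Vw)$ modulo a negligible term. The tangential part of the differentiated identity therefore has order zero. The imaginary part of its symbol gives $p^T(\xi\odot Yw)p=0$, because $\mu>0$. Taking for $\xi$ the tangent vector $p_1$, we obtain
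$$
\beta(p)\cdot w=0\quad\text{on }O,\qquad\beta(p):=Y(n(p),p_1)p_1 .
$$

*Step 3: the displacement vanishes.* In the linearization of the last relation, the only first-order term is $D\beta(p)[\nabla\vartheta]\cdot w$. So every first partial derivative of $\beta$ satisfies the same relation, and by induction so does every derivative.

Fix $\Phi$ and $x\in O$. The function $\tilde p\mapsto\beta(\tilde p)\cdot w(x)$ is analytic on the connected set of injective $d\times(d-1)$ matrices, and it vanishes to infinite order at $p(x)$. It is therefore identically zero. If $w(x)\ne0$, the choice $\tilde p_1=w(x)$ contradicts the positivity of $Y$. Thus both Cauchy data vanish on $O$. ∎

## 4. Transversality of the eigenvalues

### 4.1. The main result

**Theorem 4.1 (Arnold's hypothesis for elastic bodies).** *Let $d\ge2$ and assume (F) or (C). Fix a positive definite elasticity tensor $\mathbb D$ and a number $\delta\in\mathbb R$. Every shape $\Phi$ outside a set of infinite codimension has the following property.*

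*If $u_1,\dots,u_m$ are orthonormal eigenfunctions of $\Omega_\Phi$ with positive eigenvalues $\mu_1,\dots,\mu_m$, then the constant function $1$ and the functions*
$$
\mathbb D\mathcal E(u_i):\mathcal E(u_j)-\delta\mu_j\,u_i\cdot u_j\qquad(i\le j,\ \mu_i=\mu_j)\tag{4.1}
$$
*are linearly independent on $\Phi(\Gamma)$.*

*In particular, taking $(\mathbb D,\delta)=(\mathbb C,1)$, the map $H$ is a submersion at $\Phi$ for every finite selection of positive eigenvalues.*

A *family of shapes* over a compact manifold $\mathcal Y$ is a $C^\infty$ map $(y,x)\mapsto\Phi_y(x)$ with $\Phi_y\in\mathcal U$. "Generic" refers to a residual set in the $C^\infty$ topology.

**Corollary 4.2 (Multiplicities in generic families).** *Assume (F) or (C).*

*(a) A generic family avoids the exceptional set of Theorem 4.1.*

*(b) Let $I_1,\dots,I_s\subset\mathbb N$ be disjoint intervals with $m_1,\dots,m_s$ elements. For a generic family, the interior points $y\in\mathcal Y$ at which each $I_k$ is exactly the index set of a positive eigenvalue form a possibly empty submanifold of codimension (1.2).*

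*(c) For a generic shape, the positive eigenvalues are simple and algebraically independent over $\mathbb Q$.*

The proof rests on three lemmas. In all of them, $M$ is a slice and $u_1,\dots,u_m$ are orthonormal eigenfunctions depending analytically on $\Phi\in M$. Their eigenvalues $\mu_j>0$ are constant on $M$, and they span the full eigenspaces. We put $h_j=\ell(u_j)$.

### 4.2. The adjoint states

For smooth $\Phi$, let $J$ be the area element. We define scalar operators of order one on $\Gamma$ by
$$
\text{(F)}\quad T_\mu g=-p_1\cdot\partial_1\Lambda_\mu^{-1}\big(J^{-1}\partial_1(gp_1)\big),\qquad\qquad\text{(C)}\quad T_\mu g=n\cdot\Lambda_\mu(J^{-1}gn).
$$
For affine $\Phi$, their symbols are $J^{-1}\xi_1^2\,p_1\cdot Z_\mu^{-1}p_1$ and $J^{-1}n\cdot Z_\mu n$. We expand these as $\sum_{k\ge0}\mu^kt_k(\xi)$, where $t_k$ is real, even and homogeneous of degree $1-2k$. For general $\Phi$, the principal symbol of $T_\mu$ is $t_0$, and $T_\mu-T_0$ has order $-1$ and principal symbol $\mu t_1$.

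The coefficients have the following form:
$$
\begin{aligned}
&\text{(F)}\quad t_k=\xi_1^2\,y_k(\xi),&&y_k>0,\\
&\text{(C)}\quad t_k=c_kJ^{-1}|\xi|^{1-2k},&&c_0>0,\quad c_k<0\ \ (k\ge1).
\end{aligned}\tag{4.2}
$$
To see this, fix $\xi\ne0$. Let $G$ be the inverse of the static operator on the half-line, with the respective homogeneous boundary condition. It is a positive operator.

In case (F), let $f$ be the point force $p_1$ at the endpoint. Then $p_1\cdot Z_\mu^{-1}p_1=\sum_k\mu^k\langle f,G^{k+1}f\rangle$.

In case (C), let $U$ be the static solution with boundary value $n$. Minimizing the energy gives $n\cdot Z_\mu n=n\cdot Z_0n-\sum_{k\ge1}\mu^k\langle U,G^{k-1}U\rangle$. Isotropy gives the dependence on $|\xi|$.

**Lemma 4.3 (A kernel without singularity).** *Let $\mathcal D_j$ be scalar differential operators on $\Gamma$. Assume that their coefficients depend smoothly on $\Phi\in M$ in $C^1$, and are $C^\infty$ when $\Phi$ is. Suppose that*
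$$
\sum_j\int_\Gamma(\mathcal D_j\chi)\,\dot h_j\,dx=0\tag{4.3}
$$
*whenever $\chi\in C_c^\infty(\Gamma)$ and the smooth direction $\theta\in T_\Phi M$ vanishes near $\operatorname{supp}\chi$.*

*Then, for smooth $\Phi\in M$, the off-diagonal kernel of $\sum_jh_jT_{\mu_j}\mathcal D_j$ extends smoothly across the diagonal outside a finite subset of $\Gamma$. In particular, there this operator is a differential operator plus a smoothing operator.*

**Proof.** Fix open sets $O,O'\Subset\Gamma$ with disjoint closures. Fix also a nonzero cut-off $\psi\ge0$ in the interior of $\Omega$, away from the supports of the deformations used below, and transport it by $\Phi$.

*Step 1: the adjoint states.* For $g\in C^1_c(\Gamma)$ we define $v=v_j[g]$, orthogonal to the eigenspace of $\mu_j$. In case (F), $v\in H^1_D$ solves
$$
a_{\mu_j}(v,\eta)=\int_\Gamma g\,\ell(\eta)\,dx+\sum_{k:\,\mu_k=\mu_j}b_k\int\psi\,u_k\cdot\eta\qquad(\eta\in H^1_D),
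$$
where the boundary term is understood after integration by parts. In case (C), the boundary term is omitted, and $v=J^{-1}gn$ on $\Gamma$ and $v=0$ on the rest of $\Gamma_D$.

The matrix $(\int\psi\,u_k\cdot u_l)$ is invertible by interior analyticity. So the Fredholm alternative determines the $b_k$ and $v$ uniquely. For $\chi\in C_c^\infty(O)$, the functions $v_j[\mathcal D_j\chi]$ are families of solutions on $O'$.

By the parametrix construction, off the support of $g$ the function $\ell(v_j[g])$ equals a fixed nonzero multiple of $T_{\mu_j}g$, up to an operator with a smooth kernel on $\Gamma\times\Gamma$. In case (C) we use here that $n\cdot\sigma(v)n=(\lambda_L+2\mu_L)\ell(v)$ on open sets where $v=0$.

*Step 2: a rank bound.* Let $\Phi$ be smooth. Take $\vartheta\in C_c^\infty(O';\mathbb R^d)$ such that $\theta\in T_\Phi M$ and $\int\psi\,u_k\cdot u_j'=0$ for all $j,k$. These are at most $N_1=\operatorname{codim}M+m^2$ linear conditions. Computing $a_{\mu_j}(u_j',v_j[g])$ in two ways gives, for $g$ supported in $O$,
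$$
c\int_\Gamma g\,\dot h_j\,dx=-\int V\,q_{\mu_j}(u_j,v_j[g])\,dS .
$$
Here $c=1$ in case (F), by (3.4). In case (C), $c=\lambda_L+2\mu_L$, by Green's formula and $u_j'=-V\partial_nu_j$.

By (4.3), the functions
$$
\sum_jq_{\mu_j}\big(u_j,v_j[\mathcal D_j\chi]\big)\Big|_{O'},\qquad\chi\in C_c^\infty(O),
$$
annihilate a subspace of $C_c^\infty(O')$ of codimension at most $N_1$. So any $N_1+1$ of them are linearly dependent, and by (S3) this holds for all $\Phi\in M$.

Choose the relation smoothly by (S1) and apply Lemma 3.2. Any $N_1+1$ of the functions
$$
\sum_jh_j\,\ell\big(v_j[\mathcal D_j\chi]\big)\Big|_{O'}\tag{4.4}
$$
are then linearly dependent. This holds first on a dense subset of $M$, and by continuity on all of $M$.

*Step 3: removal of the singularity.* For smooth $\Phi$, let $\mathcal K(z,x)$, $z\ne x$, be the kernel of the map that sends $\chi$ to (4.4). The sets $O,O'$ were arbitrary and need not be connected. Hence all matrices $(\mathcal K(z_a,x_b))$ with $\{z_a\}\cap\{x_b\}=\emptyset$ have rank at most $N_1$.

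Choose an invertible one, $\mathsf M$, of maximal size. For distinct $z,x$ outside the finite set $\{z_a\}\cup\{x_b\}$, the bordered determinant vanishes. Therefore
$$
\mathcal K(z,x)=\sum_{a,b}\mathcal K(z,x_b)\,(\mathsf M^{-1})_{ba}\,\mathcal K(z_a,x).
$$
The right-hand side is smooth across $z=x$. ∎

### 4.3. Separation of different eigenvalues

**Lemma 4.4 (Multiplication by the eigenvalue).** *Let $A$ be a constant symmetric matrix with $A_{ij}=0$ for $\mu_i\ne\mu_j$. If*
$$
\sum A_{ij}h_ih_j=0\quad\text{on }\Gamma\text{ for all }\Phi\in M,\tag{4.5}
$$
*then the same holds for the matrix $(\mu_jA_{ij})$.*

**Proof.** Put $R=\sum\mu_jA_{ij}h_ih_j$ and $S_{ab}=\sum A_{ij}\partial_ah_i\,\partial_bh_j$. Differentiating (4.5) along $\Gamma$ gives
$$
\sum A_{ij}h_j\partial_ah_i=0,\qquad\sum A_{ij}h_j\partial_a\partial_bh_i=-S_{ab}.\tag{4.6}
$$
Differentiating it along $M$ gives (4.3) with $\mathcal D_j\chi=\chi\sum_iA_{ij}h_i$.

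By Lemma 4.3, the symbol term of degree $-1$ of $\sum A_{ij}h_jT_{\mu_j}h_i$ vanishes. By the composition formula, (4.5) and (4.6), this means
$$
R\,t_1(\xi)+\tfrac12\,S:\nabla^2_\xi t_0(\xi)=0\qquad(\xi\ne0).\tag{4.7}
$$
By continuity, (4.7) holds on all of $\Gamma$ and for all $\Phi\in M$. If $d=2$, then $\nabla_\xi^2t_0=0$, and so $R=0$. For $d\ge3$ it suffices to show that $S=0$.

*Step 1: linear constraints on $S$.* In case (F), by (4.2), equation (4.7) becomes
$$
S_{11}y_0+2\xi_1(Se_1)\cdot\nabla y_0+\xi_1^2\big(\tfrac12S:\nabla^2y_0+Ry_1\big)=0 .
$$
Setting $\xi_1=0$ gives $S_{11}=0$. Dividing by $\xi_1$ then shows that $(Se_1)\cdot\nabla y_0=0$ on the hyperplane $\{\xi_1=0\}$, which contains $Se_1$. Since $\xi\cdot\nabla y_0(\xi)=-y_0(\xi)\neq0$, we conclude that $Se_1=0$. Thus $\Theta:S=0$ for $\Theta=e_1\odot e_a$, $2\le a\le d-1$.

In case (C), use an orthonormal tangent frame. Equation (4.7) says that $\operatorname{tr}S-\xi\cdot S\xi/|\xi|^2$ is independent of $\xi$. So $S$ is a multiple of the metric $p^Tp$. Thus $\Theta:S=0$ for $\Theta=|p_1|^{-2}e_1\otimes e_1-|p_2|^{-2}e_2\otimes e_2$.

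*Step 2: a second application of Lemma 4.3.* The identity $\Theta:S=0$ holds throughout $M$. Differentiating it and integrating by parts gives (4.3) with
$$
\mathcal D_j\chi=\sum_iA_{ij}\operatorname{div}(\chi\,\Theta\nabla h_i).
$$
The operator $T_\mu\operatorname{div}(\Theta\,\cdot)$ has principal symbol $it_0\Theta\xi$, and its terms of degrees two and one are independent of $\mu$. By (4.6), the symbol term of degree one of $\sum_jh_jT_{\mu_j}\mathcal D_j$ is therefore
$$
-\sum_{b,c}S_{bc}\,\partial_{\xi_c}\big(t_0\,(\Theta\xi)_b\big)=-(S\nabla t_0)\cdot\Theta\xi .
$$
This function of $\xi$ is even. By Lemma 4.3 it is also linear, so it vanishes.

In case (F), using $Se_1=0$, we get $\xi_1^3\,(Se_a)\cdot\nabla y_0=0$. As before, this forces $Se_a=0$. In case (C), write $S=c\,p^Tp$. We get $c\,\xi\cdot\Theta\xi=0$ for all $\xi$, so $c=0$. In both cases $S=0$. ∎

### 4.4. A single eigenvalue

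**Lemma 4.5 (No persistent quadratic relation).** *If all $\mu_j$ are equal to $\mu$ and (4.5) holds for a constant symmetric matrix $A$, then $A=0$.*

**Proof.** Let $\mathcal X_\omega$ consist of the fields in $C_c^\infty(W;\mathbb R^d)$ that are analytic in $B$. It is dense in $\mathcal X$, by polynomial approximation and a cut-off. Call $\Phi\in M\cap(\mathrm{id}+\mathcal X_\omega)$ *good* if $d$ is odd, or if $d$ is even and the residue of $T_\mu$ is not identically zero.

*Step 1: good shapes are dense in $M$.* By (S3), we only need to consider even $d$. Let $\Phi\in M\cap(\mathrm{id}+\mathcal X_\omega)$ and $N=\operatorname{codim}M$. The residue at a point depends on a jet of some finite order.

Choose $N+1$ points of $\Gamma$. Fields in $\mathcal X_\omega$ can have arbitrary jets at these points. So at one of them, say $z$, the jet map is surjective on $T_\Phi M\cap\mathcal X_\omega$. Otherwise $N+1$ independent functionals would vanish on a subspace of codimension $N$.

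By the implicit function theorem in a finite-dimensional subspace of $\mathcal X_\omega$, the jets at $z$ of nearby shapes in $M\cap(\mathrm{id}+\mathcal X_\omega)$ fill an open set. For fixed first derivatives, the residue is a polynomial in the higher derivatives. Its value at the affine jet is $\mu^{d/2}\int t_{d/2}$, which is nonzero by (4.2). So the residue cannot vanish on that open set.

*Step 2: the $h_j$ are linearly dependent at good shapes, unless $A=0$.* Put $\mathcal B(z,x)=\sum A_{ij}h_j(z)h_i(x)$, and let $k$ be the kernel of $T_\mu$. By Lemma 4.3, $\mathcal Bk$ extends smoothly across the diagonal over a nonempty open set $O\subset\Gamma$. For even $d$, we may assume that the residue has no zero in $O$.

Let $z\in O$. Suppose that $y\mapsto\mathcal B(z,z+y)$ has a first nonzero Taylor term $b(y)$, of degree $\nu$. We use the expansion (3.2).

If $d$ is even, choose $y$ with $b(y)\ne0$. As $t\downarrow0$, the expansion of $(\mathcal Bk)(z,z+ty)$ contains the term $b(y)L(z,0)\,t^\nu\log t$. This is impossible for a smooth function.

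If $d$ is odd, note that $k_0(z,\cdot)$ is even. It does not vanish identically away from the origin, because $t_0$ is not a polynomial. Choose $y$ with $b(y)k_0(z,y)\ne0$. Then
$$
(\mathcal Bk)(z,z+ty)=b(y)k_0(z,y)\,t^\nu|t|^{-d}(1+o(1))\qquad(t\to0).
$$
Since $t^\nu|t|^{-d}=\operatorname{sgn}(t)\,t^{\nu-d}$, this is again impossible for a smooth function.

Thus $\mathcal B(z,\cdot)$ vanishes to infinite order at $z$, for every $z\in O$. The $h_j$ are analytic on the disc $\Gamma$, so $\mathcal B\equiv0$. If $A\ne0$, the $h_j$ are linearly dependent.

*Step 3: conclusion.* If $A\neq0$, the $h_j$ are linearly dependent for all $\Phi\in M$, by density. On an open part of $M$, (S1) then gives a smooth family of eigenfunctions $w\ne0$ with $\ell(w)=0$. Lemma 3.3 and interior analyticity force $w=0$, a contradiction. ∎

### 4.5. Proof of the main result

**Proof of Theorem 4.1.** It suffices to consider bases of full eigenspaces. Since $\mathcal X$ is separable, it also suffices to work in one open set on which a frame $u_1,\dots,u_m$ and a matrix $H$ as in Subsection 2.2 are defined.

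There we consider the shapes at which all blocks of $H$ are scalar and the Gram determinant in $L^2(\Gamma)$ of $1$ and the functions (4.1) vanishes. They form the zero set of one real analytic function $f$.

We claim that $\{f=0\}$ contains no slice. Otherwise, by (S1) and (S2), it contains a slice on which the $\mu_j$ are constant and
$$
\sum A_{ij}\big(\mathbb D\mathcal E(u_i):\mathcal E(u_j)-\delta\mu_j\,u_i\cdot u_j\big)=c\quad\text{on }\Gamma,
$$
with a constant block-diagonal symmetric matrix $A\ne0$. This relation has the form (3.5), so Lemma 3.2 gives (4.5).

By Lemma 4.4, relation (4.5) holds for all the matrices $(\mu_j^kA_{ij})$, $k\ge0$. By Lagrange interpolation, it holds for each block of $A$ separately. Lemma 4.5 now gives $A=0$, which proves the claim.

Let $M$ be a connected slice. By the claim and analyticity, $f|_M$ vanishes to finite order at each of its zeros. In a chart, each zero therefore lies in a set
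$$
\{D_{\theta_1}\cdots D_{\theta_k}f=0,\quad D_{\theta_0}D_{\theta_1}\cdots D_{\theta_k}f\ne0\},\qquad k\ge0,
$$
with directions from a fixed countable dense set. These sets are analytic hypersurfaces of $M$. Induction on the codimension shows that $\{f=0\}$ has infinite codimension. ∎

**Proof of Corollary 4.2.** Generic families are transversal to any given countable collection of slices. Indeed, transversality to a small closed piece of a slice is an open condition. It is dense by Sard's theorem, applied to the perturbations $\Phi_y+\sum t_a\theta_a$ with finitely many $\theta_a\in C_c^\infty(W;\mathbb R^d)$; compare [10, Appendix B]. Using slices of codimension larger than $\dim\mathcal Y$, we obtain (a).

Where $H$ is a submersion, the condition that all its blocks are scalar defines a slice of codimension (1.2). This gives (b).

Taking for $\mathcal Y$ a point, we obtain generic simplicity. On the open set where finitely many given positive eigenvalues are simple, they form a submersion at a dense set of shapes. So the zero set of any nonzero rational polynomial in them is nowhere dense, and (c) follows. ∎

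**Remark 4.6.** Isotropy cannot simply be dropped in (C). Let $d=2$, $\Gamma_D=\partial\Omega$, and
$$
\mathbb Ce:e=2e_{11}^2+2e_{22}^2-2e_{11}e_{22}+4e_{12}^2 .
$$
This tensor is positive definite. Integration by parts turns the energy into
$$
\int 2(\partial_1u_1)^2+(\partial_2u_1)^2+(\partial_1u_2)^2+2(\partial_2u_2)^2,
$$
so the two components decouple. Their first eigenvalues are ordered oppositely on thin horizontal and thin vertical ellipses. Every path of shapes between two such ellipses meets a double first eigenvalue, contrary to (1.2).

## 5. A transversal first eigenvalue of prescribed multiplicity

We call a body *admissible* if it is a bounded connected $C^\infty$ domain and $\Gamma_D$ is a nonempty union of boundary components other than the outer one. The construction below follows Colin de Verdière's idea [5] of transferring a stable multiplicity from a limiting model.

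**Proposition 5.1 (Prescribed multiplicity).** *Let $d\ge2$ and $m\in\mathbb N$. Let $\mathbb C,\mathbb D$ be positive definite and let $\delta\in\mathbb R$. There is an admissible body with a traction-free piece $\Gamma$ such that $\lambda_1$ has multiplicity $m$ and the independence property of Theorem 4.1 holds for both $(\mathbb C,1)$ and $(\mathbb D,\delta)$.*

**Proof.** The case $m=1$ follows from Corollary 4.2. Suppose that $\Omega^+$ is such a body for $m$, with first eigenvalue $\lambda$. We attach a second body by thin bars whose couplings cancel.

*Step 1: two bodies with a common face.* Take a point of $\overline{\Omega^+}$ farthest from the origin. It lies on the outer boundary, and the tangent plane meets $\overline{\Omega^+}$ only there. Choose coordinates in which this point is $0$ and $\Omega^+\subset\{x_d>0\}$.

The matrix $H$ is still a submersion if we only use deformations supported away from this plane. Flatten the boundary near $0$ by a smooth deformation that is small in $C^1$, and restore $H=\lambda I$ by the implicit function theorem. The submersion property persists. Let $E^+$ be the resulting eigenspace.

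Next take an admissible body $\Omega^-\subset\{x_d<0\}$ with a flat face around $0$. By Corollary 4.2, with $W$ away from the plane, we may assume that its first eigenvalue is simple and has a nonzero shape derivative. After a dilation, this eigenvalue equals $\lambda$. Let $v$ be its normalized eigenfunction, and let $F$ be a disc contained in both faces.

*Step 2: we may assume that no $w\in E^+\setminus\{0\}$ satisfies $w\wedge v=0$ on $F$.* This is an open condition on the slice of nearby shapes of $\Omega^-$ with first eigenvalue $\lambda$. By (S3), it suffices to satisfy it at one point of this slice.

Suppose that it fails everywhere. By (S1) and (S2), there are a smaller slice $M$ and a fixed $w\ne0$ with $w\wedge v=0$ on $F$ for all $\Phi\in M$. By unique continuation, $w\not\equiv0$ on $F$.

The smooth fields $g$ that are compactly supported in $F\cap\{w\ne0\}$ and satisfy $g\cdot w=0$ form an infinite-dimensional space. Each of them satisfies $\int_Fg\cdot v=0$ on $M$. Hence $a_\lambda(v[g],\eta)=\int_Fg\cdot\eta$ has a unique solution $v[g]\perp v$.

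Differentiating $\int_Fg\cdot v=0$ and using (3.4), we get $\int Vq_\lambda(v,v[g])\,dS=0$ for tangent deformations near the free piece. So the functions $q_\lambda(v,v[g])$ span a space of dimension at most $\operatorname{codim}M$ on that piece. By (S1) and Lemma 3.2, on an open part of $M$ there is a smoothly varying $g\ne0$ with $\ell(v)\ell(v[g])=0$.

By Lemma 3.3, $\ell(v)$ is nonzero for some shape and some point. Applying Lemma 3.3 to $v[g]$ near this shape and point gives $v[g]=0$. Hence $g=0$, a contradiction.

*Step 3: choice of the bars.* For $z\in F$ and $f\in\mathbb R^d$ with $f_d=1$, consider the functional
$$
w\mapsto(f\cdot w(z))\,(f\cdot v(z))\quad\text{on }E^+ .
$$
If all these functionals are nonnegative at $w$, then $w\wedge v=0$ on $F$, and so $w=0$. They therefore positively span $(E^+)^*$.

Choose finitely many $(z_a,f_a)$, with distinct $z_a$, whose functionals positively span. Then some combination with strictly positive weights vanishes. For $e=(e^+,e^-)\in E^+\oplus\mathbb Rv$, put
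$$
b_a(e)=f_a\cdot\big(e^+(z_a)-e^-(z_a)\big).
$$
The chosen functionals are, up to sign, the off-diagonal blocks of the forms $b_a\otimes b_a$. So there are a small closed ball $\mathcal Y\subset\mathrm{Sym}(m+1)$ around $0$ and affine functions $k_a(Q)>0$ and $H^\pm(Q)$ on it such that
$$
H^+(Q)\oplus H^-(Q)+\sum_ak_a(Q)\,b_a\otimes b_a=Q.\tag{5.1}
$$

Let $h>0$ be small, and put $\omega=h^{3/2}$ and $\kappa=\omega^{d-1}/h$. Deform $\Omega^\pm$ away from the plane, smoothly in $Q$ and by $O(\kappa)$, so that their matrices become $\lambda I+\kappa H^\pm(Q)$. Translate them by $\pm he_d$ and join them by the bars
$$
B_a=\big\{z_a+tf_a+y:\ |t|\le h,\ y_d=0,\ |y|<r_a\omega\,\varrho\big((h-|t|)/\omega\big)\big\}.
$$
The fixed profile $\varrho$ takes values in $[1,2]$, equals $1$ on $[1,\infty)$, and widens near $0$ so that the resulting body $\Omega_Q$ is smooth. The radii are determined by
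$$
k_a(Q)=\tfrac12\,c_a\,|B_1^{d-1}|\,r_a^{d-1},\qquad c_a^{-1}=\mathbb C^{-1}(f_a\otimes f_a):(f_a\otimes f_a).
$$

*Step 4: the effective matrix.* Let $E$ be the sum of the two spectral subspaces of the deformed bodies. We identify it with $E^+\oplus\mathbb Rv$ through the frames, which converge in $C^1$ near $F$ as $h\to0$. For $u\in H^1_D(\Omega_Q)$, write $u=e+\tilde u$ on the two bodies, with $e\in E$ and $\tilde u\perp E$. Define
$$
\mathcal S_Q(e)=\inf\{a_\lambda(u,u):\ u\text{ has component }e\}.
$$
We claim that
$$
\kappa^{-1}\mathcal S_Q\to Q\quad\text{uniformly on }\mathcal Y\text{ as }h\to0.\tag{5.2}
$$

By the spectral gap, the two bodies contribute $\kappa(H^+\oplus H^-)(e,e)$ plus at least $c\|\tilde u\|_{H^1}^2$. On an end disc $\Delta$ of a bar, the Sobolev trace inequality and Hölder's inequality give
$$
\|\tilde u\|_{L^2(\Delta)}^2\le C\omega^{3/4}\|\tilde u\|_{H^1}^2=o(h)\,\|\tilde u\|_{H^1}^2.\tag{5.3}
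$$

To bound the mass of a bar, cover it by a chain of $O(h/\omega)$ overlapping cells of size $\omega$, starting in $\Omega^+$. On the first cell, approximate $u$ by its mean over $\Delta$. On the others, approximate it by the rigid motion given by Korn's inequality. Throughout the bar, consecutive approximations differ by at most $Ch\omega^{-d/2}$ times the local $L^2$ norm of $\mathcal E(u)$, or of $\nabla u$ on the first cell. Summing along the chain and using $h^4/\omega^2=h$, we get
$$
\|u\|_{L^2(B_a)}^2\le Ch\big(\|\mathcal E(u)\|_{L^2(B_a)}^2+\|\tilde u\|_{H^1}^2\big)+Ch^2\kappa|e|^2.\tag{5.4}
$$
In particular, $a_\lambda$ is coercive on $\{e=0\}$ for small $h$. So $\mathcal S_Q$ is a well-defined quadratic form, continuous in $Q$.

For the lower bound in (5.2), use $\sigma(u):\mathcal E(u)\ge c_a(f_a\cdot\mathcal E(u)f_a)^2$ and integrate along the fibers of the bar. Its elastic energy is at least
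$$
\frac{c_a}{2h}\int_{|y|<r_a\omega}\big|f_a\cdot\big(u(z_a+hf_a+y)-u(z_a-hf_a+y)\big)\big|^2dy .
$$
By (5.3) and Young's inequality, this is at least
$$
\kappa k_ab_a(e)^2-o(\kappa)|e|^2-o(1)\|\tilde u\|_{H^1}^2 .
$$
Together with (5.4) and (5.1), this gives the lower bound.

For the upper bound, take $\tilde u=0$. In $B_a$, use an affine map that agrees with $e$ at both ends of the axis and whose strain is a multiple of $\mathbb C^{-1}(f_a\otimes f_a)$. Such a map exists because a skew matrix can supply the transverse displacement. Its energy is $\kappa k_ab_a(e)^2+o(\kappa)|e|^2$, and its gradient is $O(|e|/h)$. Matching it with $e$ within distance $O(\omega)$ of the ends costs $O(\omega^dh^{-2})|e|^2=o(\kappa)|e|^2$. This proves (5.2).

*Step 5: conclusion.* Fix $h$ so small that $|\kappa^{-1}\mathcal S_Q-Q|$ is less than half the radius of $\mathcal Y$. By isotopy extension, the bodies $\Omega_Q$ are the images of one admissible body under a family of shapes.

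By Corollary 4.2(a), an arbitrarily small perturbation of this family avoids both exceptional sets. Pulled back to $\Omega_Q$, the perturbed forms are close to $a_\lambda$ in norm. They are thus still coercive on $\{e=0\}$, and they define matrices $\widehat{\mathcal S}_Q$ that are close to $\mathcal S_Q$.

Brouwer's theorem, applied to $Q\mapsto Q-\kappa^{-1}\widehat{\mathcal S}_Q$, gives a $Q$ with $\widehat{\mathcal S}_Q=0$. For the corresponding body, $a_\lambda$ is nonnegative and has a kernel of dimension $m+1$. ∎

## 6. Eigenvalue optimization

We now return to the problem $(\mathcal P)$. Its analysis uses transversality with respect to both the shape and the phase-field.

**Theorem 6.1 (Stable multiplicity of optimal designs).** *Let $d\in\{2,3\}$ and $m\in\mathbb N$. Let $\varepsilon,\gamma,\bar\varphi$ and the material constants be as in Subsection 2.4. There is an admissible design domain such that the following holds for it, for all its sufficiently $C^r$-small deformations, and for all sufficiently small changes of these parameters.*

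*(a) The problem $(\mathcal P)$ has exactly one minimizer $\varphi^*$.*

*(b) The eigenvalue $\lambda_1^{\varphi^*}$ has multiplicity exactly $m$.*

*(c) If $m\ge2$, the variational inequality of [7, Theorem 6.2], which involves a single eigenfunction, fails for every normalized first eigenfunction.*

**Proof.** Put $\mathbb D=\mathbb C_1-\mathbb C_2$ and $\delta=\rho_1-\rho_2$. Let $\Omega$ be given by Proposition 5.1 for the tensor $\mathbb C(\bar\varphi)/\rho(\bar\varphi)$, and let $\lambda$ be its first eigenvalue.

We consider design domains $t\,\Omega_\Phi$ with small $t>0$. After rescaling, and up to a positive factor and an additive constant, the objective is
$$
\frac\alpha{\lambda_1^\varphi}+\int_{\Omega_\Phi}\Big(|\nabla\varphi|^2-\beta(\varphi-\bar\varphi)^2\Big),\qquad\alpha=\frac{t^{4-d}}{\gamma\varepsilon},\quad\beta=\frac{t^2}{\varepsilon^2}.\tag{6.1}
$$
Both $\alpha$ and $\beta$ tend to zero with $t$.

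*Step 1: an equation with a matrix multiplier.* Let $\Phi$ be near $\mathrm{id}$, and let $\varphi$ be near $\bar\varphi$ in $C^{2,1/2}$. The first $m$ eigenfunctions span a space with a $\rho(\varphi)$-orthonormal frame $u_i$ and matrix $H(\Phi,\varphi)$. The two boundary conditions are posed on different boundary components. So, by Schauder theory, the frame depends smoothly on all data in $C^{1,1/2}$.

For a symmetric matrix $\Xi$ with trace one, set
$$
\bar\mu=\Xi:H,\qquad g_{ij}=\mathbb D\mathcal E(u_i):\mathcal E(u_j)-\delta\bar\mu\,u_i\cdot u_j .
$$
Matrix multipliers of this kind are classical; see [22]. Let $[\,\cdot\,]_0$ denote subtraction of the mean value, and consider
$$
-2\Delta\varphi-2\beta(\varphi-\bar\varphi)=\alpha\bar\mu^{-2}[\Xi:g]_0,\qquad\partial_n\varphi=0,\qquad\int_{\Omega_\Phi}(\varphi-\bar\varphi)=0.\tag{6.2}
$$

Near $(\Phi,\Xi,\alpha,\beta)=(\mathrm{id},I/m,0,0)$, the implicit function theorem gives a solution of the form $\varphi=\bar\varphi+\alpha\varphi_1$, with $\varphi_1$ smooth in the parameters. Accordingly,
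$$
H(\Phi,\varphi)=H(\Phi,\bar\varphi)+\alpha H_1(\Phi,\Xi,\alpha,\beta)
$$
with a smooth function $H_1$. For $\Phi=\mathrm{id}$ and $\alpha=\beta=0$ we have
$$
(H_1)_{ij}=\int\varphi_1g_{ij},\qquad\varphi_1=\frac1{2\lambda^2}(-\Delta)^{-1}[\Xi:g]_0,
$$
with the Neumann Laplacian. Hence, for every trace-free $\Xi'\ne0$,
$$
\Xi':\partial_\Xi H_1[\Xi']=\frac1{2\lambda^2}\int[\Xi':g]_0\,(-\Delta)^{-1}[\Xi':g]_0>0.\tag{6.3}
$$
The inequality is strict because $1$ and the $g_{ij}$, $i\le j$, are linearly independent.

*Step 2: a stable solution of multiplicity $m$.* The map $\Phi\mapsto H(\Phi,\bar\varphi)$ is a submersion. So for small $t$ there are smooth shapes $\Phi_t\to\mathrm{id}$ such that the solution of (6.2) with $\Xi=I/m$ has $H=\lambda I$.

Fix a small $t$. By (6.3), the derivative of the trace-free part of $H$ with respect to $\Xi$ is invertible at this solution. Apply the implicit function theorem again. For all $\Phi$ near $\Phi_t$ and all nearby parameters, there is a positive definite $\Xi$ near $I/m$ for which $H$ is scalar.

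Let $\varphi^*$ be the corresponding solution of (6.2). Then $0<\varphi^*<1$ on $\overline{\Omega_\Phi}$, and $\lambda_1^{\varphi^*}=\bar\mu$ has multiplicity exactly $m$.

*Step 3: global optimality.* Freeze $\Xi$ and the eigenfunctions $u_i$ of $\varphi^*$. Define the affine functionals
$$
\mathsf a(\varphi)=\sum\Xi_{ij}\int\mathbb C(\varphi)\mathcal E(u_i):\mathcal E(u_j),\qquad\mathsf b(\varphi)=\sum\Xi_{ij}\int\rho(\varphi)\,u_i\cdot u_j .
$$
Since $\Xi$ is positive definite, the Rayleigh principle gives $1/\lambda_1^\varphi\ge\mathsf b(\varphi)/\mathsf a(\varphi)$ for all admissible $\varphi$, with equality at $\varphi^*$.

On the admissible set, $\mathsf a$ is bounded below by a positive constant. So the second derivative of $\mathsf b/\mathsf a$ is bounded with respect to the $L^2$ norm, uniformly for small $t$. Replace $1/\lambda_1^\varphi$ by $\mathsf b/\mathsf a$ in (6.1). By Poincaré's inequality, the resulting functional is strictly convex on the admissible set, provided $t$ was chosen small enough.

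By (6.2), $\varphi^*$ is a critical point of this functional under the mean value constraint, and hence its unique minimizer. The functional lies below (6.1) and agrees with it at $\varphi^*$. This proves (a) and (b).

*Step 4: no single eigenfunction suffices.* Suppose that the variational inequality holds with $w=\sum c_iu_i$, $|c|=1$. Since $\varphi^*$ stays away from $0$ and $1$, the inequality is the equation (6.2) with $c\otimes c$ in place of $\Xi$. Hence $(\Xi-c\otimes c):g$ is constant.

The linear independence of $1$ and the $g_{ij}$ is an open condition, so it still holds at $\varphi^*$. We conclude that $\Xi=c\otimes c$. This is impossible for $m\ge2$, because $\Xi$ has rank $m$. ∎
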